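# ADAPTIVE CONTROL OF MARKOV DECISION PROCESSES WITHOUT CONTRACTION OR RECURRENCE CONDITIONS

Claude

*Autonomous unpublished manuscript*

Consider a countable state Markov decision process whose bounded rewards and transition laws depend on an unknown parameter, continuously and uniformly over states and actions. Strongly consistent estimates are given, with no known rate. We construct from value iteration an adaptive policy that is average optimal whenever, at the true parameter, the optimal $n$-stage rewards divided by $n$ converge uniformly to a constant. Neither span-contraction nor a solution of the optimality equation is needed. For rewards in $[0,1]$, a second policy also admits an explicit bound on the expected loss. Examples show that uniform convergence cannot be weakened to pointwise convergence, and that the policy must use more than the estimates and the current state.

## 1. INTRODUCTION

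In the method of estimation and control [11, 13], a controller acts as if the latest estimate of an unknown parameter $\vartheta$ were correct. Non-stationary value iteration [3, 6, 8] makes this cheap by applying only one optimal reward operator per stage. Hübner [9] proved that the resulting policy is average optimal, for any strongly consistent estimates, if a power of each optimal reward operator contracts the span.

This hypothesis excludes many periodic models, and all models whose optimality equation has several bounded solutions (up to constants) or none. The difficulty in removing it is that a policy which is optimal for an almost correct model may be poor for the true one. If a rate for the estimates is known, one can tie the planning horizon to it, as Gordienko and Minjárez-Sosa [7] do with vanishing discount factors. Consistency alone gives no such rate.

We let the trajectory select the horizon. A decision rule computed from the estimated model is kept only while it delivers a target reward. We retain the assumptions of [9] on boundedness, continuity and estimation, and obtain the following.

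- Theorem 1 bounds the average reward with no further assumption. It gives optimality when the normalized optimal $n$-stage rewards converge uniformly to a constant at the true parameter. This contains the optimality conclusion of [9], for a different policy.
- Theorem 2 treats rewards in $[0,1]$. If the true optimality equation has a bounded solution with span at most $H$, where $H\ge1$, the expected loss in $n$ stages is of order $\sqrt{Hn}$ plus $H$ times the accumulated estimation error. The policy knows neither $H$ nor the errors, and the bound contains no logarithms and no numbers of states or actions.
- Theorem 3 concerns the unmodified iteration of [9]. It replaces span-contraction by a strictly weaker condition. That condition is also necessary if the state space is finite or the family contains all state-dependent reward perturbations.

Discarding a policy whose rewards fall short of a prediction is a known idea. See Ryabko and Hutter [16] for countable classes of environments, and Azar, Lazaric and Brunskill [1] for a given finite set of policies, the best of which has constant gain and bounded bias. Li and Yang [12] adapt to an unknown model error in episodic problems. For finite weakly communicating models, sharp bounds without knowledge of the span are given in [4, 17] and, with a simulator, in [18]. These rest on confidence bounds that are not available here. Baldan et al. [2] iterate converging operators without contraction, in finite dimensions and for total rewards. We know of no earlier result giving the optimality in Theorem 1 or the bound in Theorem 2 for arbitrary estimates.

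## 2. NOTATIONS AND ASSUMPTIONS

We use the model of [9]. The state space $I$ is countable, the action sets $A(i)$ are non-empty, and $\Theta$ is a topological space. The rewards are $r^\vartheta(i,a)$ and the transition probabilities are $p^\vartheta_{ij}(a)$. Policies are deterministic and may depend on the history. A starting distribution is fixed.

We write $X_t,A_t$ for the states and actions, $\mathcal F_t$ for the history up to $X_t$, and
$$R_n:=\sum_{t<n}r^\vartheta(X_t,A_t).$$
A policy is *average optimal* for $\vartheta$ if its value of $\liminf \mathbb E R_n/n$ is at least the value of $\limsup \mathbb E R_n/n$ for every policy.

For bounded $u:I\to\mathbb R$ let $\|u\|:=\sup|u|$, $\operatorname{sp}u:=\sup u-\inf u$, and
$$\mathbf P^\vartheta u(i,a):=\sum_jp^\vartheta_{ij}(a)u(j),\qquad \mathbf L^\vartheta u:=r^\vartheta+\mathbf P^\vartheta u,\qquad \mathbf U^\vartheta u(i):=\sup_{a\in A(i)}\mathbf L^\vartheta u(i,a).$$
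A decision rule $f$ is an $\varepsilon$-maximizer of $\mathbf L^\vartheta u$ if $\mathbf L^\vartheta u(i,f(i))\ge\mathbf U^\vartheta u(i)-\varepsilon$ for all $i$. The optimal $n$-stage reward is $v_n^\vartheta:=(\mathbf U^\vartheta)^n0$. We omit the superscript when $\vartheta$ is the true parameter. Put
$$\delta(\vartheta',\vartheta):=\sup_{i,a}|r^{\vartheta'}(i,a)-r^\vartheta(i,a)|+\tfrac12\sup_{i,a}\sum_j|p^{\vartheta'}_{ij}(a)-p^\vartheta_{ij}(a)| .$$

The first three assumptions are those of [9].

**(B)** (Boundedness): Each $r^\vartheta$ is bounded.

**(C)** (Continuity): $\delta(\vartheta',\vartheta)\to0$ as $\vartheta'\to\vartheta$.

**(E)** (Estimation): Estimates $\hat\vartheta_n$, depending on the history up to stage $n$, converge a.s. to the true parameter, for every parameter and every policy.

We write $\delta_n:=\delta(\hat\vartheta_n,\vartheta)$.

**Lemma 1.** Assume (B).

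(a) $\mathbf U^\vartheta$ is monotone, commutes with adding constants, and is nonexpansive for both $\|\cdot\|$ and $\operatorname{sp}$.

(b) With $\delta=\delta(\vartheta',\vartheta)$ we have $\|\mathbf P^{\vartheta'}u-\mathbf P^\vartheta u\|\le\delta\operatorname{sp}u$ and $\|\mathbf U^{\vartheta'}u-\mathbf U^\vartheta u\|\le\delta\max(1,\operatorname{sp}u)$.

(c) The limits $k_-:=\lim_n\frac1n\inf_iv_n(i)$ and $k_+:=\lim_n\frac1n\sup_iv_n(i)$ exist, and for every $n\ge1$
$$\tfrac1n\inf v_n\le k_-\le k_+\le\tfrac1n\sup v_n.$$

Proof. The first two properties in (a) are immediate and imply the third. For (b), subtract $(\sup u+\inf u)/2$ from $u$. By (a), $\inf v_n$ is superadditive and $\sup v_n$ is subadditive in $n$, which gives (c). □

The *optimality equation* is $\mathbf Uw=w+k$, with $w$ bounded and $k\in\mathbb R$. We compare four conditions on a single parameter $\vartheta$.

**(MSC)** (Multi-step span contraction): Some power of $\mathbf U$ is a strict contraction for $\operatorname{sp}$.

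**(UC)** (Uniform convergence): The optimality equation has a solution $(w,k)$, and for every $\kappa>0$
$$\sup\{\operatorname{sp}(\mathbf U^nu-w):\operatorname{sp}(u-w)\le\kappa\}\to0\qquad(n\to\infty).$$

**(UBS)** (Unique bounded solution): The optimality equation has a solution, unique up to adding a constant to $w$.

**(UG)** (Uniform gain): $k_-=k_+=:k$, or equivalently $\operatorname{sp}v_n=o(n)$.

Any solution $(w,k)$ satisfies $w-\sup w\le v_n-nk\le w-\inf w$. Hence
$$\|v_n-nk\|\le\operatorname{sp}w,\qquad \operatorname{sp}v_n\le2\operatorname{sp}w. \tag{1}$$
Together with Banach's fixed point theorem this gives
$$\text{(MSC)}\Rightarrow\text{(UC)}\Rightarrow\text{(UBS)}\Rightarrow\text{(UG)}.$$
If $I$ and all $A(i)$ are finite, $v_n/n$ converges to the optimal gain function ([14], Sec. 9.4). In that case (UG) says only that the optimal gain does not depend on the starting state.

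**Definition** (Monitored value iteration). The action at stage $0$ is arbitrary. For $N=1,2,4,\dots$, *phase $N$* consists of the stages $N,\dots,2N-1$. Within a phase, a prime refers to the parameter $\hat\vartheta_N$, so that $r'=r^{\hat\vartheta_N}$, $v'_m=v_m^{\hat\vartheta_N}$, and so on.

A *trial* $(\ell,c,\gamma,b)$ has a horizon $\ell\in\mathbb N$, a level $c\in\mathbb R$, a target $\gamma\in\mathbb R$ and a budget $b>0$. It uses a fixed $(1/N)$-maximizer of $\mathbf L'u$, where
$$u:=\max_{0\le m<\ell}(v'_m-mc). \tag{2}$$
Its *shortfall* is the sum of $\gamma-r'(X_t,A_t)$ over the stages it has run. The trial *fails* as soon as the shortfall exceeds $b$.

At stage $N$ a list of trials is prepared and the first is started. After each failure, the next trial starts at the following stage. If the list is exhausted, an arbitrary fixed rule is used. The list is discarded at the end of the phase. We consider two lists.

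- **Policy $\pi^1$.** Fix an enumeration of all triples $(\ell,c,\gamma)\in\mathbb N\times\mathbb Q\times\mathbb Q$. In phase $N=2^q$, take the first $q$ triples in order of non-increasing $\gamma$, each with budget $N^{2/3}$.
- **Policy $\pi^2$** (for rewards in $[0,1]$). For $b=1,2,4,\dots,N$, in this order, let $\ell(b)$ be the least $m\in\{1,\dots,N\}$ with $\operatorname{sp}v'_m\le mb/N$. Omit $b$ if there is no such $m$. Put $c(b):=\inf v'_{\ell(b)}/\ell(b)$ and take the trial $(\ell(b),c(b),c(b),b)$.

Neither policy needs to observe the true rewards. If the iterates $v'_m$ are stored, $\pi^2$ applies an optimal reward operator at most $N+\log_2N+1$ times in phase $N$. This is asymptotically once per stage, as in [9]. For $\pi^1$, at most $2\log_2N$ applications suffice if the $j$-th triple has $\ell\le j$.

We now state the main result.

**Theorem 1.** Assume (B), (C), (E). For every $\vartheta$, the policy $\pi^1$ satisfies a.s.
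$$\sup_\ell\liminf_{t\to\infty}\frac{v_\ell(X_t)}\ell\le\liminf_{n\to\infty}\frac{R_n}n\le\limsup_{n\to\infty}\frac{R_n}n\le\inf_\ell\limsup_{t\to\infty}\frac{v_\ell(X_t)}\ell . \tag{3}$$
The last inequality holds for every policy. In particular:

(a) $\liminf R_n/n\ge k_-$ a.s. If the true parameter satisfies (UG), then $R_n/n\to k$ a.s. and $\pi^1$ is average optimal.

(b) If $v_\ell/\ell$ converges uniformly to a function $g$, then $g(X_n)$ and $R_n/n$ converge a.s. to the same limit.

Part (b) covers all finite multichain models. It asserts optimality relative to the states eventually reached, not relative to the starting state, whose gain may be lost irreversibly.

For the quantitative result put
$$\rho_\ell:=\frac{\operatorname{sp}v_\ell}\ell,\qquad H_\ell:=\max\Big(1,\max_{m<\ell}\operatorname{sp}v_m\Big),\qquad D_n:=\sum_{N\in\{1,2,4,\dots\},\ N<n}N\,\mathbb E\delta_N .$$

**Theorem 2.** Assume $0\le r^\vartheta\le1$ for all $\vartheta$, and use $\pi^2$ with any estimates.

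(a) For all $\vartheta$ and all $\ell,n\in\mathbb N$,
$$nk_+-\mathbb ER_n\le900\big(n\rho_\ell+\sqrt{H_\ell n}+H_\ell D_n\big).$$

(b) If the optimality equation at the true parameter has a solution $(w,k)$ and $H:=\max(1,2\operatorname{sp}w)$, then
$$nk-\mathbb ER_n\le900\big(\sqrt{Hn}+HD_n\big).$$

(c) If (C) and (E) hold and the true parameter satisfies (UG), then $R_n/n\to k$ a.s.

By (1), in case (b) no policy has expected reward above $nk+\operatorname{sp}w$. If also $\mathbb E\delta_n=O(n^{-\alpha})$ with $0<\alpha\le\frac12$, the loss is $O(n^{1-\alpha})$, although $\alpha$ is unknown.

The last theorem concerns the following property of a solution $(w,k)$ at $\vartheta$.

**(N)** (Convergence of non-stationary value iteration): For every bounded $u_0$ and every sequence $\vartheta_n\to\vartheta$, the iterates $u_{n+1}:=\mathbf U^{\vartheta_n}u_n$ satisfy $\operatorname{sp}(u_n-w)\to0$.

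**Theorem 3** (cf. [9], Th. 2). Assume (B), (C), and let $(w,k)$ solve the optimality equation at $\vartheta$.

(a) (UC) implies (N). It also implies $\operatorname{sp}(w_n-w)\to0$ whenever $\vartheta_n\to\vartheta$ and $w_n$ solves the optimality equation at $\vartheta_n$.

(b) Suppose that for every bounded $h:I\to\mathbb R$ there is a parameter $\vartheta_h$ with transitions $p^\vartheta$ and rewards $r^\vartheta(i,a)+h(i)$, and that $\vartheta_h\to\vartheta$ as $\|h\|\to0$. Then (N) implies (UC).

(c) If $I$ is finite, both (N) and (UC) are equivalent to $\operatorname{sp}(\mathbf U^nu-w)\to0$ for every $u$.

Thus Theorem 2 of [9] holds with (UC) in place of (MSC). Part (a) is in the spirit of the results on inexact orbits of nonexpansive maps by Reich and Zaslavski [15].

## 3. PROOF OF THEOREM 1

Two lemmas serve both policies. The first uses a standard construction for monotone homogeneous maps (cf. [5]).

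**Lemma 2.** For any parameter, any $\ell\in\mathbb N$ and any $c\in\mathbb R$, let
$$u:=\max_{0\le m<\ell}(v_m-mc),\qquad \bar u:=\min_{0\le m<\ell}(v_m-mc).$$
Both functions have span at most $\max_{m<\ell}\operatorname{sp}v_m$. Moreover,
$$v_\ell(i)\ge\ell c\ \Rightarrow\ \mathbf Uu(i)\ge u(i)+c,\qquad v_\ell(i)\le\ell c\ \Rightarrow\ \mathbf U\bar u(i)\le\bar u(i)+c .$$

Proof. Both $u(i)-u(j)$ and $\bar u(i)-\bar u(j)$ are at most $\max_{m<\ell}(v_m(i)-v_m(j))$. By monotonicity,
$$\mathbf Uu\ge c+\max_{1\le m\le\ell}(v_m-mc).$$
If $v_\ell(i)\ge\ell c$, the term $m=\ell$ dominates the missing term $m=0$ at $i$. The proof for $\bar u$ is symmetric. □

Fix a trial of phase $N$, selected on the basis of $\mathcal F_N$, and let $u$ be its function (2). Let $T$ be the possibly empty interval of stages during which it runs. Note that $\{t\in T\}\in\mathcal F_t$. Given $\mathcal F_N$, the process
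$$M_n:=\sum_{t\in T,\ t<n}\big(\mathbf Pu(X_t,A_t)-u(X_{t+1})\big),\qquad N\le n\le2N,$$
is a martingale. Kolmogorov's maximal inequality gives
$$\mathbb P\big(\max_nM_n>x\mid\mathcal F_N\big)\le x^{-2}\,\mathbb E(M_{2N}^2\mid\mathcal F_N)\le x^{-2}N(\operatorname{sp}u)^2\qquad(x>0). \tag{4}$$

**Lemma 3.** On every path with $v'_\ell(X_t)\ge\ell c$ for all $t\in T$,
$$c-r'(X_t,A_t)\le\mathbf Pu(X_t,A_t)-u(X_t)+1/N+\delta_N\operatorname{sp}u\qquad(t\in T). \tag{5}$$
On such a path, the shortfall accumulated before stage $n$ is at most
$$N(\gamma-c+\delta_N\operatorname{sp}u)^++1+\operatorname{sp}u+M_n. \tag{6}$$

Proof. Lemma 2 for the parameter $\hat\vartheta_N$ gives $\mathbf L'u(X_t,A_t)\ge u(X_t)+c-1/N$. Now (5) follows from Lemma 1(b). Sum (5) over $t\in T$, $t<n$. Since $T$ is an interval, the terms $u(X_{t+1})-u(X_t)$ add up to at most $\operatorname{sp}u$. This gives (6). □

**Proof of Theorem 1.** Fix $\ell$ and rationals $\gamma<c<\tilde c$. Let $G$ be the event that $v_\ell(X_t)\ge\ell\tilde c$ for all large $t$. For the first inequality in (3), it suffices to show that $\liminf R_n/n\ge\gamma$ a.s. on $G$, since there are only countably many such events.

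By (C) and (E), $\delta_N\to0$ a.s. Lemma 1 gives
$$\|v'_{m+1}-v_{m+1}\|\le\|v'_m-v_m\|+\delta_N\max(1,\operatorname{sp}v_m).$$
Hence $\|v'_m-v_m\|\to0$ a.s. as $N\to\infty$, for each fixed $m$.

The triple $(\ell,c,\gamma)$ is listed in all large phases. By Lemma 2, its function eventually satisfies
$$\operatorname{sp}u\le S:=1+\max_{m<\ell}\operatorname{sp}v_m.$$
By (4), the event that $\operatorname{sp}u\le S$ and $\max_nM_n>N^{2/3}/2$ has probability at most $4S^2N^{-1/3}$. These bounds are summable over the powers of two. By the Borel–Cantelli lemma, a.s. on $G$ all large $N$ therefore satisfy
$$\max_nM_n\le\tfrac12N^{2/3},\qquad 1+S\le\tfrac12N^{2/3},\qquad \delta_NS\le c-\gamma,\qquad v'_\ell(X_t)\ge\ell c\quad(t\ge N).$$
By (6), this trial cannot fail in such a phase. So every stage of the phase belongs to a trial with target at least $\gamma$.

In each of these at most $\log_2N$ trials, the partial sums of $\gamma-r'(X_t,A_t)$ are at most $N^{2/3}$ before the last stage. The last stage adds at most $|\gamma|+\|r\|+\delta_N$. Thus, uniformly in $N<n\le2N$,
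$$\sum_{t=N}^{n-1}\big(\gamma-r(X_t,A_t)\big)\le\big(N^{2/3}+|\gamma|+\|r\|+\delta_N\big)\log_2N+N\delta_N=o(N).$$
Summing over the phases gives $\liminf R_n/n\ge\gamma$.

For the last inequality in (3), take any policy and let $Z_j:=R_{(j+1)\ell}-R_{j\ell}$. Backward induction gives $\mathbb E(Z_j\mid\mathcal F_{j\ell})\le v_\ell(X_{j\ell})$. The strong law for bounded martingale differences then yields $\limsup R_n/n\le\limsup_tv_\ell(X_t)/\ell$ a.s.

Part (a) follows from (3), Lemma 1(c) and bounded convergence. For (b), divide the inequality $v_{\ell+1}(i)\ge r(i,a)+\mathbf Pv_\ell(i,a)$ by $\ell$ and pass to the limit. This gives $g(i)\ge\mathbf Pg(i,a)$, so $g(X_n)$ is a bounded supermartingale and converges a.s. By uniform convergence, both outer terms of (3) equal its limit. □

## 4. PROOF OF THEOREM 2

Fix $\ell$ and write $k=k_+$, $\rho=\rho_\ell$ and $H=H_\ell$. Apply Lemma 2 with $c=\inf v_\ell/\ell$ and with $c=\sup v_\ell/\ell$. By Lemma 1(c), we obtain functions $w_-,w_+$ of span at most $H$ with
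$$\mathbf Uw_-\ge w_-+k-\rho,\qquad\mathbf Uw_+\le w_++k+\rho.$$

Consider phase $N$, condition on $\mathcal F_N$, and put $e:=\rho+H\delta_N$. By Lemma 1(b), the same inequalities hold for $\mathbf U'$ with $e$ in place of $\rho$. Induction gives
$$w_--\sup w_-+m(k-e)\le v'_m\le w_+-\inf w_++m(k+e),$$
and therefore
$$\sup v'_m\ge m(k-e),\qquad\operatorname{sp}v'_m\le2H+2me. \tag{7}$$

*Step 1: the loss is controlled by the last budget.* The budget $b=N$ is listed, with $\ell(N)=1$, and its trial cannot fail. So the list is never exhausted. Let $b^*$ be the largest budget among the trials started in this phase.

By (7) and the definition of $\ell(b)$, every target satisfies $c(b)\ge k-e-b/N$. The shortfall of a trial never exceeds $b+1\le2b$, and these bounds add up to at most $4b^*$. Also $|r'-r|\le e$. Hence for $N<n\le2N$,
$$\sum_{t=N}^{n-1}\big(k-r(X_t,A_t)\big)\le2eN+5b^*. \tag{8}$$

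*Step 2: a large budget rarely fails.* Put $\beta:=\max(16eN,\,20\sqrt{HN})$. We claim that every power of two $b\ge\beta$ satisfies
$$\mathbb P(b^*>b\mid\mathcal F_N)\le100HN/b^2. \tag{9}$$
We may assume $b\le N$. Then $400H\le b\le N$ and $e\le b/(16N)$.

The integer $m_0:=\lceil4HN/b\rceil$ is at most $N$, and by (7)
$$\operatorname{sp}v'_{m_0}\le\frac{m_0b}{2N}+\frac{m_0b}{8N}\le\frac{m_0b}N .$$
So $b$ is listed and $\ell(b)\le m_0$. For $m<\ell(b)$ we have $m<4HN/b$, and thus $2me\le H/2$. By (7) and Lemma 2, the function $u$ of this trial has $\operatorname{sp}u\le3H$.

Lemma 3 applies on every path, by the choice of $c(b)$. Since $\gamma=c$, it bounds the shortfall by
$$3HN\delta_N+1+3H+M_n\le\tfrac3{16}b+\tfrac1{100}b+M_n\le\tfrac12b+M_n .$$
The event $b^*>b$ requires this trial to fail, and hence requires $\max_nM_n>b/2$.

To bound the variance we use a telescoping argument familiar from span-based bounds (cf. [17]). Let $\varphi:=u-\inf u$, so that $0\le\varphi\le3H$. For $t\in T$, evaluate $\varphi$ at $X_t$, and evaluate $\mathbf P\varphi$ and $\mathbf P(\varphi^2)$ at $(X_t,A_t)$. By (5),
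$$\mathbf P\varphi-\varphi\ge-1-1/N-3H\delta_N\ge-3.$$
Consequently
$$(\mathbf P\varphi)^2\ge\varphi^2+2\varphi(\mathbf P\varphi-\varphi)\ge\varphi^2-18H.$$
The conditional variance of $u(X_{t+1})$ is therefore at most $\mathbf P(\varphi^2)-\varphi^2+18H$. Sum over $t\in T$ and take expectations. The squares telescope, leaving
$$\mathbb E(M_{2N}^2\mid\mathcal F_N)\le9H^2+18HN\le25HN.$$
The first inequality in (4), with $x=b/2$, now gives (9).

*Step 3: summation.* Let $b_0<2\beta$ be the least power of two with $b_0\ge\beta$. With $b$ running over powers of two,
$$b^*\le b_0+\sum_{b\ge b_0}b\,\mathbf 1\{b^*>b\}.$$
By (9),
$$\mathbb E(b^*\mid\mathcal F_N)\le2\beta+200HN/\beta\le32eN+50\sqrt{HN}.$$
So the right side of (8) has conditional expectation at most $162eN+250\sqrt{HN}$.

Over the powers of two $N<n$ we have $\sum N\le2n$ and $\sum\sqrt N\le3.42\sqrt n$. Stage $0$ loses at most $1$. Thus
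$$nk-\mathbb ER_n\le324\,n\rho+162\,HD_n+856\sqrt{Hn},$$
which proves (a). Part (b) follows from (1) on letting $\ell\to\infty$.

For (c), apply (9) to the least power of two that is at least $\max(\beta,N^{3/4})$. The resulting bounds $100HN^{-1/2}$ are summable over the phases. Hence a.s. $b^*\le2\max(\beta,N^{3/4})$ for all large $N$.

Since $\delta_N\to0$ a.s., the right side of (8) is at most $162\rho N+o(N)$. It follows that $\limsup(k-R_n/n)\le324\rho_\ell$ a.s. Under (UG), $\rho_\ell\to0$. The matching upper bound on $R_n/n$ is the last inequality of (3). □

## 5. PROOF OF THEOREM 3

Write $d(u):=\operatorname{sp}(u-w)$. Since $\mathbf Uw=w+k$, we have $d(\mathbf Uu)\le d(u)$.

(a) Fix $\varepsilon>0$. Choose $\nu$ such that $d(\mathbf U^\nu y)\le\varepsilon/3$ whenever $d(y)\le\varepsilon$. Put $\mathbf T_n:=\mathbf U^{\vartheta_{n+\nu-1}}\cdots\mathbf U^{\vartheta_n}$.

For such $y$, all iterates $\mathbf U^ly$ have span at most $\varepsilon+\operatorname{sp}w$. Replacing the factors of $\mathbf T_n$ one at a time and using Lemma 1, we get
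$$\operatorname{sp}(\mathbf T_ny-\mathbf U^\nu y)\le2\max(1,\varepsilon+\operatorname{sp}w)\sum_{l<\nu}\delta(\vartheta_{n+l},\vartheta).$$
So for all large $n$ we have $d(\mathbf T_ny)\le\varepsilon/2$ whenever $d(y)\le\varepsilon$.

If $d(x)>\varepsilon$, take $y:=w+\varepsilon(x-w)/d(x)$. Then $d(y)=\varepsilon$ and $\operatorname{sp}(x-y)=d(x)-\varepsilon$. Since $\mathbf T_n$ is nonexpansive, all large $n$ and all bounded $x$ satisfy
$$d(\mathbf T_nx)\le\max\big(d(x)-\varepsilon/2,\ \varepsilon/2\big). \tag{10}$$
Applying (10) along each residue class modulo $\nu$ gives $d(u_n)\le\varepsilon/2$ eventually.

The same argument gives (10) for $\mathbf T_n:=(\mathbf U^{\vartheta_n})^\nu$. In that case $d(\mathbf T_nw_n)=d(w_n)$, so $d(w_n)\le\varepsilon/2$ for large $n$.

(b) Suppose (UC) fails. The suprema in (UC) are non-increasing in $n$. So there are $\kappa,\varepsilon>0$ and functions $y_\nu$ with $d(y_\nu)\le\kappa$ and $d(\mathbf U^\nu y_\nu)>\varepsilon$ for all $\nu$.

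Given $x$ with $d(x)\le\kappa$, add a constant to $y_\nu$ so that $\|y_\nu-x\|\le2\kappa$. Define
$$z_l:=\mathbf U^l\big(x+\tfrac l\nu(y_\nu-x)\big),\qquad0\le l\le\nu.$$
Then $z_0=x$ and $\varepsilon<d(z_\nu)\le\kappa$. By nonexpansiveness, $h_l:=z_{l+1}-\mathbf Uz_l$ has norm at most $2\kappa/\nu$. Moreover $z_{l+1}=\mathbf U^{\vartheta_{h_l}}z_l$.

Start from $w$ and concatenate these blocks for $\nu=1,2,\dots$. This produces a non-stationary value iteration whose parameters converge to $\vartheta$ and for which $d(u_n)>\varepsilon$ infinitely often. So (N) fails.

(c) Constant parameter sequences show that (N) implies $d(\mathbf U^nu)\to0$ for every $u$. For finite $I$, the set $\{u:d(u)\le\kappa\}$ is compact modulo constants. The continuous functions $u\mapsto d(\mathbf U^nu)$ decrease with $n$, so pointwise convergence implies (UC) by Dini's theorem. Part (a) closes the cycle. □

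**Remark.** Condition (UC) is strictly weaker than (MSC), even if contraction is required only towards $w$ and only near $w$. Take two states and actions $a\in[0,1]$. Action $a$ earns $-a^2$ and switches the state with probability $a$. Then $w=0$. With $x=\operatorname{sp}u$, the span of $\mathbf Uu$ is $x-x^2/4$ for $x\le2$, and $1$ for $x>2$. So (UC) holds, but for every $\nu$ the ratio $\operatorname{sp}\mathbf U^\nu u/\operatorname{sp}u$ tends to $1$ as $x\to0$.

## 6. EXAMPLES

The policies of [9] use the history only through the estimates and the current state. The first example shows that no policy of this form works for all consistent estimates, even if every parameter satisfies (UBS).

**Example 1** (Monitoring is needed). Let $I=\mathbb Z$, $X_0=0$ and $\Theta=\{2,3,\dots,\infty\}$, with $1/\infty=0$. Only state $0$ offers a choice.

- At $0$, action $a=-1$ earns $1$ and action $a=+1$ earns $0$. The process moves to $a\vartheta$ with probability $1/\vartheta$ and otherwise stays.
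- A state $j<0$ earns $1$ and moves to $0$.
- A state $j>0$ earns $1+1/\vartheta$. It moves to $0$ with probability $\min(j,\vartheta)^{-3}$ and otherwise stays.

Conditions (B) and (C) hold. For $\vartheta=\infty$, the only solutions of the optimality equation have $k=1$ and $w$ constant. For $\vartheta=m<\infty$, every transition leads to $0$ with probability at least $m^{-3}$. So $\mathbf U$ contracts the span and (UBS) holds.

For finite $m$, always choosing $+1$ gives the gain $(1+m^{-1})/(1+m^{-2})$, so $k>1$. The discrepancy $\psi(i,a):=w(i)+k-\mathbf Lw(i,a)$ is non-negative, and
$$\psi(0,-1)=(k-1)(1+1/m)>0.$$
Since $nk-\mathbb ER_n=\sum_{t<n}\mathbb E\psi(X_t,A_t)+O(1)$, an optimal policy makes this sum $o(n)$.

Suppose that some rules $g_n(\hat\vartheta_0,\dots,\hat\vartheta_n)\in\{-1,+1\}$, used at state $0$, are average optimal for all $\vartheta$ and all estimates satisfying (E). We claim that along every sequence $(m_0,\dots,m_s,m,m,\dots)$ with $s\ge1$ and $m$ finite, the frequency of $g_n=+1$ tends to $1$.

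To see this, let $\hat\vartheta_n=m_n$ for $n\le s$. For $n>s$, let $\hat\vartheta_n$ be the modulus of the first non-zero state visited, or $n$ if there has been none. These estimates satisfy (E). Under $\vartheta=m$, they form the given sequence on the event $\{X_1\ne0\}$. Also $\mathbb P(X_1\ne0,\,X_t=0)\ge m^{-4}$ for all $t\ge2$. The claim now follows from $\sum_{t<n}\mathbb E\psi(X_t,A_t)=o(n)$.

By the claim, we can append long blocks of $3$'s, $4$'s, and so on to $(2,2)$, obtaining a sequence $m_n\to\infty$ along which $+1$ has upper frequency at least $1/2$. Use $m_n$ as the estimate until a non-zero state reveals $\vartheta$, and the revealed value afterwards. Then (E) holds. But for $\vartheta=\infty$ we get $\liminf\mathbb ER_n/n\le1/2<k$, a contradiction.

**Example 2** (Uniformity is needed). Let $\Theta=\{0,1\}^{\mathbb N}$ with the product topology. A state $(t,s,y)$ consists of a clock $t\in\mathbb N$, a release time $s\in\mathbb N_0$ and a label $y\in\mathbb N\times\{0,1\}$. The process starts with $t=1$, $s=0$ and a fixed label, which is ignored.

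At each step the clock advances by one. Independently of everything else, the new label equals $(j,\vartheta(j))$ with probability $2^{-j}$. A state is *free* if $s\le t$. Free states earn $1$ and the others earn $0$. In a free state one chooses $a\in\{0,1\}$. If $a\ne\vartheta(t)$, then with probability $t^{-1/2}$ the process is *blocked*, meaning that $s$ is set to $2t$. In all other cases $s$ is unchanged.

Parameters that agree in the first $J$ digits have $\delta\le2^{-J}+J^{-1/2}$, so (C) holds. Every digit is eventually displayed by a label, which gives (E). The stationary rule $a=\vartheta(t)$ earns $1$ at all but finitely many stages. Hence $v_n(i)/n\to1$ for every state $i$ and every $\vartheta$. However, $k_-=0$.

Take any policy and draw $\vartheta$ uniformly from $\Theta$. By clock time $t$, the digit $\vartheta(t)$ has been displayed with probability at most $t2^{-t}$. If it has not been displayed, it is uniform given the history. Therefore
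$$\mathbb P(\text{blocked at }t)\ge\tfrac12t^{-1/2}\big(\mathbb P(\text{free at }t)-t2^{-t}\big).$$
At most one blocking occurs at the times $N\le t<2N$. So the expected reward over these times is at most $2\sqrt{2N}+2$, and $\mathbb ER_n=O(\sqrt n)$ under the prior. It follows that $\sum_q2^{-q}R_{2^q}<\infty$ a.s.

Thus every policy has $R_n/n\to0$ a.s. for almost every $\vartheta$, although the optimal gain is $1$ from every state. In particular, the bound $k_-$ in Theorem 1(a) cannot be improved for this family.

**Example 3** (The order in Theorem 2(b)). We use a variant of the two-state model of [10]. Let $I=\{0,1\}$, $X_0=0$, $r(i,a)=i$, $A(0)=\mathbb N$, $\Theta=\mathbb N_0$ and $0<\varepsilon\le\alpha\le1/3$. State $1$ moves to $0$ with probability $\alpha$. State $0$ moves to $1$ with probability $\alpha+\varepsilon\mathbf 1\{a=\vartheta\}$.

For $\vartheta\ge1$, the optimality equation has a solution with $\operatorname{sp}w=1/(2\alpha+\varepsilon)\ge1$ and $k=\frac12+\frac\varepsilon2\operatorname{sp}w$. The estimates $\hat\vartheta_n\equiv0$ have error $\varepsilon$. So Theorem 2(b), with $H=2\operatorname{sp}w$, bounds the loss by $900(\sqrt{Hn}+2H\varepsilon n)$.

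Conversely, fix any policy and any $n$. Under $\vartheta=0$ we have $\mathbb ER_n\le n/2$, and some action $a$ is used before stage $n$ with probability at most $1/n$. The processes for $\vartheta=0$ and $\vartheta=a$ have the same law until $a$ is used. Hence for $\vartheta=a$,
$$nk-\mathbb ER_n\ge H\varepsilon n/4-1.$$
So the bound of Theorem 2(b) is sharp up to absolute constants when $\varepsilon\ge(Hn)^{-1/2}$. We make no claim of sharpness for smaller errors.
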